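# MINIMAX MANIFOLD LEARNING FOR FUNCTIONAL DATA VALUED IN AN UNKNOWN MANIFOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* Multivariate functional data are often confined to a manifold, whose geometry is usually taken as given. We determine how accurately it can be learned. We observe $n$ independent curves with $\beta$ bounded derivatives, each at about $J\asymp n^\alpha$ well-spread times, with i.i.d. centered sub-Gaussian errors that need not be small. The curves take values in an unknown closed $d$-dimensional $C^k$ submanifold of a fixed Euclidean space, and cover it with a density bounded above and below. For integers $k\ge2$ and $1\le\beta\le k$, and every $\alpha>0$, the minimax Hausdorff risk is, up to constants, the $k$th power of
$$\max\Big\{J^{-\frac{\beta}{2\beta+1}}(\log n)^{-\frac{\beta+1}{2\beta+1}},\ \Big(\frac{\log n}{nJ}\Big)^{\frac1{2k+d}},\ \Big(\frac{\log n}{n}\Big)^{\frac1{d-\gamma}}\Big\}.$$
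Here $\gamma=1$ if the curves spend time $O(s)$ in every ball of radius $s$, and $\gamma=0$ without this restriction. The last term is absent if $d=\gamma$. Our estimator does not require the error distribution. We also obtain the minimax rate for tangent spaces, and upper bounds for geodesic distances and parallel transport.

*Key words and phrases:* Geodesic distance, instrumental variable, measurement error, parallel transport, phase transition.

## 1. Introduction

Trajectories recorded in several channels often obey nonlinear constraints that keep them on a submanifold of the ambient space. When this manifold is given, the main tools of functional data analysis have intrinsic versions (Dai and Müller (2018); Lin and Yao (2019); Shao, Lin and Yao (2022)), and minimax rates are available (Chang and Hu (2026)). For neural activity, body poses, or molecular configurations, however, the manifold is seldom given.

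Tan, Zang and Yin (2024) develop manifold learning for a different model, in which each curve is a single point of a manifold in $L^2$. They pose as an open direction the case in which the *values* of the curves lie on an unknown manifold. Since then, Tan et al. (2026) have constructed Laplacian representations of such data, assuming that accurate pairwise distances are available. McErlean and Wu (2026) study manifold-valued diffusions, leaving measurement error aside. To our knowledge, the optimal accuracy for recovering the manifold from noisy, discretely observed curves has not been determined.

Two strategies suggest themselves. The first is to pool all observations into a point cloud. With Gaussian errors of fixed variance, this is manifold deconvolution, for which only logarithmic rates are possible (Genovese et al. (2012)). Polynomial rates for point clouds are known when the noise is negligible (Aamari and Levrard (2019)), is uniform in a tube (Aizenbud and Sober (2021)), or is Gaussian with vanishing variance (Qiao and Yao (2026)). The second strategy is to smooth each curve first. With $J$ observations and $\beta$ derivatives, the smoothed values have errors of order $J^{-\beta/(2\beta+1)}$. These errors include a bias that need not cancel across curves.

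We find the minimax rate, including its logarithmic factors, for closed $C^k$ manifolds with $k\ge\max(2,\beta)$, when $J$ grows as any power of the number $n$ of curves. We assume a regular design, a coverage density bounded above and below, and i.i.d. centered sub-Gaussian errors. There are three regimes.

- For small $J$, the rate is the $k$th power of the smoothing error, divided by a power of $\log n$. The manifold is thus recovered far more accurately than any curve on it, but further curves help only logarithmically.
- For intermediate $J$, the rate is that of nonparametric regression on $nJ$ *error-free* covariates, although every coordinate is contaminated.
- For large $J$, even continuous, error-free observation of the curves would not improve the rate. If the curves keep moving, the effective dimension is $d-1$ rather than $d$.

By comparison, estimation of a mean curve has a single phase transition (Cai and Yuan (2011)). Our upper bounds hold for an unknown error distribution, whereas the lower bounds hold for known Gaussian errors.

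The estimator uses the smoothed curves only to sort held-out raw observations into groups, and then fits local polynomials to the group averages. Grouping goes back to Wald (1940), and Hausman et al. (1991) use instruments in polynomial errors-in-variables models. Instruments also appear in spectral manifold learning (Boots and Gordon (2012)) and, in the form of smoothed neighboring observations, in parametric system identification (Kuang and Lin (2025)). We borrow local polynomial patches from Aamari and Levrard (2019), unbiased estimation of polynomial approximations from Lepski, Nemirovski and Spokoiny (1999), and oscillating alternatives from Genovese et al. (2012). The new ingredients are a geometric calibration of the error moments, multiscale weights that form groups finer than the smoothing error, and a lower bound that accounts jointly for all observations of a curve.

Section 2 describes the model and the estimator, and Section 3 gives the minimax theorem. Section 4 applies it to geodesic distances, parallel transport, and clustering. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

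## 2. Manifold Estimation

### 2.1. Model and data

Let $\mathcal M\subset\mathbb R^D$ be an unknown compact $C^k$ submanifold without boundary, of known dimension $1\le d<D$, contained in the closed ball $B(0,L)$. It need not be connected. Let $X_1,\dots,X_n$ be independent copies of a random $C^\beta$ curve $X:[0,1]\to\mathcal M$. We observe
$$Y_{i,j}=X_i(T_{i,j})+\epsilon_{i,j},\qquad i=1,\dots,n;\ j=1,\dots,J_i, \tag{2.1}$$
where $J_i\asymp J\asymp n^\alpha$ and the errors are i.i.d. with mean zero.

Write $X_{i,j}=X_i(T_{i,j})$, $\Lambda=\log n$, and $b=\beta/(2\beta+1)$. The Hausdorff distance is $d_H$, and $\Pi_x$ is the orthogonal projector onto $T_x\mathcal M$. Let $\mathbb P$ be the space of polynomials on $\mathbb R^D$ of degree at most $k-1$, with any fixed norm. Linear operations on vector-valued polynomials act coordinatewise.

### 2.2. Grouping the observations

Partition $[0,1]$ into $\lceil J^{1/2}\rceil$ bins of equal length. For each curve and bin, split the observations into three nearly equal parts, without looking at the responses. This gives a *pilot*, an *auxiliary*, and a *fitting* sample.

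For a subsample that meets every bin, let $\tilde X_i(t)$ be the mean of its responses in the bin containing $t$. Take a bounded kernel $\mathcal K$ on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,\beta-1$. For $h\le1/2$, put
$$\mathcal S_hx(t)=\int_0^1\mathcal K(v)\,x(t\pm hv)\,dv,$$
with the plus sign if $t\le1/2$ and the minus sign otherwise. The pilot estimates are $\hat X_{i,j}=\mathcal S_h\tilde X_i(T_{i,j})$, where $\tilde X_i$ is computed from the pilot sample. In the definition and analysis of the estimator, $(i,j)$ ranges over the fitting sample.

For a resolution $r$, let $\mathcal G=(rD^{-1/2}\mathbb Z^D)\cap B(0,2L)$. Every point of $\mathcal M$ is within $r/2$ of $\mathcal G$. The basic weights at $q\in\mathcal G$ are
$$W_{i,j}(q)=\mathbb 1\{\|\hat X_{i,j}-q\|\le3r\}. \tag{2.2}$$
Let $N_q=\sum_{i,j}W_{i,j}(q)$ and $\mathcal Q=\{q\in\mathcal G:N_q\ge c_0nJr^d\}$. For $q\in\mathcal Q$, define the group average
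$$\mathbb A_qF=N_q^{-1}\sum_{i,j}W_{i,j}(q)F(Y_{i,j}),\qquad F\in\mathbb P .$$

**Remark 1.** Smoothing errors affect which latent points enter a group, but those points lie exactly on $\mathcal M$, and their measurement errors are independent of the selection. The smoothing error therefore limits only the bandwidth $r$. A fit of degree $k-1$ then has bias of order $r^k$.

### 2.3. Local fitting and error calibration

For $q\in\mathcal Q$, let $\hat T_q$ be a $d$-dimensional linear subspace minimizing the largest distance to the vectors $q'-q$, for $q'\in\mathcal Q\cap B(q,r^{1/2})$. Introduce coordinates $y=q+u+z$, with $u\in\hat T_q$ and $z\in\hat T_q^\perp$. Among polynomial maps $P:\hat T_q\to\hat T_q^\perp$ of degree at most $k-1$, compute the linear least squares fit
$$\check P_q\in\operatorname*{argmin}_P\sum_{q'\in\mathcal Q\cap B(q,A_2r)}\big\|\mathbb A_{q'}\{z-P(u)\}\big\|^2. \tag{2.3}$$

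This fit needs a correction for the errors in $u$. For a vector $\mu=(\mu_\kappa)$ indexed by the multi-indices with $2\le|\kappa|\le k-1$, define the operator
$$\mathcal E_\mu=I+\sum_{\kappa}\frac{\mu_\kappa}{\kappa!}\,\partial^\kappa$$
on $\mathbb P$. These operators form a commutative group, fix affine functions, and map polynomials in $u$ to polynomials in $u$. For the true moments $\mu^*_\kappa=E\epsilon^\kappa$, the operator $\mathcal E=\mathcal E_{\mu^*}$ satisfies $\mathcal EF(x)=EF(x+\epsilon)$. The corrected fit is $P_{q,\mu}=\mathcal E_\mu\check P_q$.

If $k=2$, there is no moment to estimate. Otherwise, choose any $q_0\in\mathcal Q$ and let $\tilde\mu_\kappa=\mathbb A_{q_0}(y-q_0)^\kappa$. For a unit vector $v\in\hat T_q^\perp$ and $2\le m\le k-1$, let $G_{q,\mu,v,m}$ be the Taylor polynomial of degree $k-1$, at $y=q$, of $\langle v,z-P_{q,\mu}(u)\rangle^m$. Define
$$\hat\mu\in\operatorname*{argmin}_{\|\mu-\tilde\mu\|\le r^{1/2}}R(\mu),\qquad R(\mu)=\max_{q,v,m}\big|\mathbb A_q(\mathcal E_\mu^{-1}G_{q,\mu,v,m})\big|. \tag{2.4}$$
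The rationale is that spread in a normal direction can only come from the errors, and every direction is normal to a closed manifold somewhere.

The union of the fitted patches is
$$\check{\mathcal M}=\bigcup_{q\in\mathcal Q}\{q+u+P_{q,\hat\mu}(u):u\in\hat T_q,\ \|u\|\le A_2r\}.$$
Let $\hat{\mathcal M}$ minimize $d_H(\cdot,\check{\mathcal M})$, up to an additive $r^k$, over a fixed countable dense subset of the manifolds satisfying Condition (B1) below. Ties are broken measurably throughout. If $\mathcal Q$ is empty, $\hat{\mathcal M}$ is a fixed member of this subset.

### 2.4. Groups finer than the smoothing error

When $J$ is small relative to $n$, the surplus of curves can be traded for resolution. For $0\le l\le\ell=\lceil\log_2\Lambda\rceil$, put $h_l=2^{-l}h$ and $m_l=\lceil\eta2^{-l/2}\Lambda\rceil$. Divide the auxiliary sample of curve $i$ into disjoint subsamples indexed by $(l,g)$, for $1\le g\le m_l$. Subsample $(l,g)$ receives a fraction $2^{-l-1}/m_l$ of each bin, rounded down, and has binned mean $\tilde X_i^{l,g}$. At $t=T_{i,j}$, let
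$$\hat\xi_{0,g}=\mathcal S_{h_0}\tilde X_i^{0,g}(t)-q,\qquad \hat\xi_{l,g}=(\mathcal S_{h_l}-\mathcal S_{h_{l-1}})\tilde X_i^{l,g}(t)\quad(l\ge1).$$

Fix a strictly positive Schwartz function on $\mathbb R^D$ of the form $\Psi(y)=\int_{\|\omega\|\le1}\psi(\omega)e^{\mathrm i\langle\omega,y\rangle}d\omega$. One is obtained by squaring a nonzero real Schwartz function with spectrum in $B(0,1/2)$ and convolving with a Gaussian density. The refined weights are
$$W_{i,j}(q)=I_{i,j}(q)\operatorname{Re}\int_{\|\omega\|\le1}\psi(\omega)\prod_{l=0}^{\ell}\Big\{\sum_{m=0}^{m_l}\frac1{m!}\prod_{g=1}^m\frac{\mathrm i\langle\omega,\hat\xi_{l,g}\rangle}{r}\Big\}d\omega, \tag{2.5}$$
where $I_{i,j}(q)=\mathbb 1\{\|\hat X_{i,j}-q\|\le A_0h^\beta\}$. These weights are noisy and may be negative, but their conditional means are localized at scale $r$.

### 2.5. Selection of tuning parameters

With $\gamma\in\{0,1\}$ as in Condition (B4) below, define
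$$\rho_1=J^{-b}\Lambda^{b-1},\quad \rho_2=\Big(\frac{\Lambda}{nJ}\Big)^{1/(2k+d)},\quad \rho_3=\Big(\frac\Lambda n\Big)^{1/(d-\gamma)},\quad \rho=\max(\rho_1,\rho_2,\rho_3),$$
$$\alpha_1=\frac1{b(2k+d)-1},\qquad \alpha_2=\frac{2k+\gamma}{d-\gamma}.$$
If $d=\gamma$, set $\rho_3=0$ and $\alpha_2=\infty$.

We take $r=A_1\rho$. For $\alpha\ge\alpha_1$, we use (2.2) with $h=J^{-1/(2\beta+1)}$. For $\alpha<\alpha_1$, we use (2.5) with $h=(\Lambda/J)^{1/(2\beta+1)}$. The constants $c_0,\eta$ are small and $A_0,A_1,A_2$ are large, as specified in the proofs. They depend only on $(d,D,k,\beta,\gamma,\alpha,L)$ and the fixed kernels.

## 3. Theoretical Properties

Fix integers $1\le d<D$, $k\ge2$, $1\le\beta\le k$, and $\gamma\in\{0,1\}$, and constants $\alpha>0$ and $L\ge1$. The first conditions concern the measurements.

**Condition A.**

(A1) $L^{-1}n^\alpha\le J\le Ln^\alpha$.

(A2) The times are deterministic, and each bin contains between $L^{-1}J^{1/2}$ and $LJ^{1/2}$ times of each curve.

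(A3) The errors are i.i.d. and independent of the curves, with $E\epsilon=0$ and $E\exp(\|\epsilon\|^2/L^2)\le2$.

For large enough $L$, Condition (A2) covers a common equispaced grid. For i.i.d. times with a density bounded above and below, it fails with probability smaller than any power of $1/n$. If such times are independent of the curves and errors, our results apply by conditioning. Condition (A3) allows skewed or discrete errors with dependent coordinates.

Let $\mathcal O(B)$ be the length of time that $X$ spends in a set $B$.

**Condition B.**

(B1) $\mathcal M\subset B(0,L)$ is a compact $d$-dimensional $C^k$ submanifold without boundary. For each $x\in\mathcal M$, it coincides in $B(x,1/L)$ with a graph $\{x+u+f_x(u):u\in T_x\mathcal M,\ \|u\|\le1/L\}$. Here $f_x$ takes values in $(T_x\mathcal M)^\perp$, $f_x(0)=0$, $Df_x(0)=0$, and the derivatives of orders $2,\dots,k$ have operator norms at most $L$.

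(B2) Almost surely, $X$ is a $C^\beta$ curve in $\mathcal M$ whose derivatives of orders $1,\dots,\beta$ have norms at most $L$.

(B3) The measure $E\mathcal O(\cdot)$ has a density between $1/L$ and $L$ with respect to the volume on $\mathcal M$.

(B4) Almost surely, $\mathcal O\{B(y,s)\}\le Ls^\gamma$ for all $y\in\mathbb R^D$ and $s>0$.

The density in (B3) need not be smooth. Condition (B4) is vacuous for $\gamma=0$. It holds with $\gamma=1$, for suitable $L$, whenever $\beta\ge2$ and the speed is bounded away from zero.

An estimator of the tangent spaces is a matrix-valued function $\hat\Pi$ on $\mathbb R^D$, with loss $d_T(\hat\Pi,\mathcal M)=\sup_{x\in\mathcal M}\|\hat\Pi(x)-\Pi_x\|$. Our $\hat\Pi(x)$ is the projector onto the tangent space of $\hat{\mathcal M}$ at a point $\hat\pi(x)\in\hat{\mathcal M}$ nearest to $x$.

**Theorem 1.** *There are constants $c,C>0$ such that the following hold for all large $n$ and every design satisfying* (A1)–(A2). *The suprema are over all models satisfying* (A3) *and* (B1)–(B4).

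*(I) With probability at least $1-C/(nJ)$, the estimators of Section 2 satisfy*
$$d_H(\check{\mathcal M},\mathcal M)+d_H(\hat{\mathcal M},\mathcal M)+\|\hat\mu-\mu^*\|\le C\rho^k .$$
*Moreover, $\sup Ed_H(\hat{\mathcal M},\mathcal M)\le C\rho^k$ and $\sup Ed_T(\hat\Pi,\mathcal M)\le C\rho^{k-1}$.*

*(II) Suppose $L$ exceeds a constant depending only on $(d,D,k,\beta)$. Then all estimators $\bar{\mathcal M}$ and $\bar\Pi$ satisfy*
$$\sup Ed_H(\bar{\mathcal M},\mathcal M)\ge c\rho^k,\qquad \sup Ed_T(\bar\Pi,\mathcal M)\ge c\rho^{k-1},$$
*even if the errors are known to be $N(0,I_D)$.*

Part (I) is proved in Supplements A, B, and D, and part (II) in Supplement C. Together they give the following minimax Hausdorff rates.

| Sampling frequency $J\asymp n^\alpha$ | Minimax rate |
|---|---|
| $0<\alpha<\alpha_1$ | $J^{-k\beta/(2\beta+1)}(\log n)^{-k(\beta+1)/(2\beta+1)}$ |
| $\alpha_1\le\alpha<\alpha_2$ | $\{\log n/(nJ)\}^{k/(2k+d)}$ |
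| $\alpha\ge\alpha_2$ | $(\log n/n)^{k/(d-\gamma)}$ |

For example, take twice differentiable curves on a $C^4$ surface, so that $\alpha_1=1/3$. Smoothing recovers each curve with pointwise error of order $J^{-2/5}$. For $\alpha<1/3$, the surface is recovered with error of order $J^{-8/5}(\log n)^{-12/5}$, and no estimator has a better worst-case rate.

**Remark 2.** The refined weights gain only a logarithmic factor. For $\alpha<\alpha_1$, the proof for the basic weights (2.2) applies with $r=(\Lambda/J)^b$, and gives the Hausdorff rate $\rho^k\Lambda^k$.

## 4. Geodesic Distances, Parallel Transport, and Clustering

Because $\hat{\mathcal M}$ is itself a manifold, it supplies estimates of the quantities used in parallel transport unfolding (Budninskiy et al. (2019); Tan, Zang and Yin (2024)). Let $d_g$ and $\hat d_g$ be the geodesic distances on $\mathcal M$ and $\hat{\mathcal M}$.

For a $C^1$ path $\Gamma:[0,1]\to\mathcal M$ of length $|\Gamma|$, let $\mathcal P_t$ be the parallel transport along $\Gamma$ from $\Gamma(0)$ to $\Gamma(t)$, extended by zero on the normal space. The unfolding of $\Gamma$ is the curve $Z(t)=\int_0^t\mathcal P_s^T\Gamma'(s)\,ds$ in the $d$-dimensional space $T_{\Gamma(0)}\mathcal M$. Let $\hat{\mathcal P}_t$ and $\hat Z$ be the corresponding objects for the path $\hat\pi\circ\Gamma$ in $\hat{\mathcal M}$.

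**Theorem 2.** *Under Conditions A and B, for large $n$, the following hold simultaneously with probability at least $1-C/(nJ)$.*

*(I) The map $\hat\pi:\mathcal M\to\hat{\mathcal M}$ is a diffeomorphism. For all $x,y$ in the same component of $\mathcal M$,*
$$|\hat d_g\{\hat\pi(x),\hat\pi(y)\}-d_g(x,y)|\le C\rho^kd_g(x,y).$$

*(II) For all $C^1$ paths $\Gamma$ and all $t$,*
$$\|\hat{\mathcal P}_t-\mathcal P_t\|\le C\rho^{k-1}(1+|\Gamma|),\qquad \|\hat Z(t)-Z(t)\|\le C\rho^{k-1}|\Gamma|(1+|\Gamma|).$$

*(III) Assign each curve to the component of $\hat{\mathcal M}$ nearest to one of its pilot estimates. The resulting partition is exactly the partition of the curves by the components of $\mathcal M$.*

The proof is in Supplement D. The passage from Hausdorff error to geodesic distances follows the plug-in idea used by Aamari, Berenfeld and Levrard (2023). We do not claim that the bounds of Theorem 2 are optimal.

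## 5. Discussion

Under Conditions A and B, knowing the curve and time of each observation turns a logarithmic deconvolution problem into one with polynomial rates, however small $\alpha$ is. Ignorance of the error distribution does not change these rates.

Our analysis treats $D$ as fixed, takes the dimension and smoothness parameters as known, and does not cover bounded $J$. The calibration (2.4) uses the absence of a boundary and an error distribution that is the same everywhere. Computing $\check{\mathcal M}$ involves only optimization problems of fixed dimension, but we give no efficient algorithm for the final projection to $\hat{\mathcal M}$, and we have not studied finite-sample performance. Data-driven tuning, heteroscedastic errors, and rough trajectories remain open.

## Supplementary Material

Constants are uniform over the model class, and $n$ is large. "With high probability" means with probability $1-O\{1/(nJ)\}$. All union bounds involve polynomially many events in $n$.

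We use two facts about the exponents. First, $r\ge\rho_1$ exceeds $J^{-1/2}$ by a power of $n$. Second, since $b\ge1/3$ and $k\ge2$,
$$\alpha_1b=\frac{1}{2k+d-1/b}\le\frac1{d+1}. \tag{S.1}$$

### Supplement A. The group averages

**Proposition 1.** *For suitable $c_0,\eta,A_0,A_1$, there is a constant $C_0$ such that, with high probability, all pilot errors are $o(1)$ and the following hold.*

(G1) *Every $q\in\mathcal G$ within $r/2$ of $\mathcal M$ belongs to $\mathcal Q$.*

(G2) *For each $q\in\mathcal Q$, there is a signed measure $\nu_q$ on $\mathcal M$, of total mass one, such that*
$$\int\Big(1+\frac{\|x-q\|}{r}\Big)^{2k}d|\nu_q|(x)\le C_0,\qquad \Big|\mathbb A_qF-\int\mathcal EF\,d\nu_q\Big|\le C_0r^k\|F\|\quad(F\in\mathbb P).$$

*Proof.* We begin with two preliminary bounds.

*Smoothing.* Suppose a subsample has at least $fJ^{1/2}$ observations per bin, and $J^{-1/2}\le h\le1/2$. Then
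$$\mathcal S_h\tilde X_i(t)=\mathcal S_hX_i(t)+O(J^{-1/2})+\zeta,\qquad \mathcal S_hX_i(t)=X_i(t)+O(h^\beta). \tag{A.1}$$
The $O$ terms depend only on the curve and the design. The vector $\zeta$ is centered and independent of the curve, with $\Pr\{\|\zeta\|>x(fJh)^{-1/2}\}\le Ce^{-cx^2}$. Indeed, $X_i$ moves by at most $LJ^{-1/2}$ within a bin, and $\zeta$ combines $O(hJ^{1/2})$ bin means of errors with coefficients of order $(hJ^{1/2})^{-1}$. The second identity is Taylor's formula.

*Counting.* Let $n_i(q,s)$ be the number of fitting indices $j$ with $\|X_{i,j}-q\|\le s$. For $s\ge r$, counting bins gives
$$cJ\,\mathcal O_i\{B(q,s/2)\}\le n_i(q,s)\le CJ\,\mathcal O_i\{B(q,2s)\}.$$
By (B1), (B3), and (B4),
$$n_i(q,s)\le CJs^\gamma,\qquad En_i(q,s)\le CJs^d,\qquad En_i(q,2r)\ge cJr^d, \tag{A.2}$$
where the last bound is for $q$ within $r/2$ of $\mathcal M$.

**Case 1: $\alpha\ge\alpha_1$.** Here $J^{-b}=o(r)$. By (A.1), given the curve, a pilot error exceeds $xr$ with probability at most $Ce^{-cx^2}$, and exceeds $r$ with probability at most $1/2$. With high probability, all pilot errors are at most $\lambda r$, where $\lambda=1+C\Lambda^{1/2}J^{-b}/r$. We may therefore replace $W_{i,j}$ by $W^*_{i,j}=W_{i,j}\mathbb 1\{\|\hat X_{i,j}-X_{i,j}\|\le\lambda r\}$.

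The variables $V_i=\sum_jW^*_{i,j}(1+\|X_{i,j}-q\|/r)^{2k}$ are independent and bounded by $C\lambda^{2k+1}Jr^\gamma$. Summing over shells of width $r$ gives
$$EV_i\le C\sum_{m\ge1}m^{2k}e^{-cm^2}En_i(q,mr)\le CJr^d .$$
For $q$ within $r/2$ of $\mathcal M$, we also have $E\sum_jW^*_{i,j}\ge En_i(q,2r)/2\ge cJr^d$. For small $c_0$, Chernoff's inequalities give $\sum_iV_i\le CnJr^d$ for every $q$, and $N_q\ge c_0nJr^d$ for $q$ within $r/2$ of $\mathcal M$. Each statement fails with probability at most $\exp(-cnr^{d-\gamma}/\lambda^{2k+1})$.

If $\alpha>\alpha_1$, then $\lambda\to1$ and $nr^{d-\gamma}\ge A_1\Lambda$. If $\alpha=\alpha_1$, then $\lambda\le C\Lambda^{1/2}$, and $nr^{d-\gamma}\ge n^c$ by (S.1). Thus the union bound applies when $A_1$ is large. This proves (G1), and the first part of (G2) with $\nu_q=N_q^{-1}\sum W_{i,j}\delta_{X_{i,j}}$.

For a monomial $F\in\mathbb P$, put $\zeta_{i,j}=F(Y_{i,j})-\mathcal EF(X_{i,j})$. Given the curves and the weights, these variables are independent, centered, and bounded by $C(1+\|\epsilon_{i,j}\|)^{k-1}$. With high probability no error exceeds $C\Lambda^{1/2}$ in norm, and truncation at this level changes the means by $O\{1/(nJ)\}$. Bernstein's inequality gives, with high probability,
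$$\Big|N_q^{-1}\sum W_{i,j}\zeta_{i,j}\Big|\le C\Big(\frac{\Lambda}{N_q}\Big)^{1/2}+\frac{C\Lambda^k}{N_q}+\frac C{nJ}\qquad(q\in\mathcal Q).$$
This is $O(r^k)$, because $N_q\ge c_0nJr^d\ge c_0\Lambda r^{-2k}$. Linearity completes (G2).

**Case 2: $\alpha<\alpha_1$.** Put $a=h^\beta=(\Lambda/J)^b$, so that $r=A_1a/\Lambda$ and $(Jh)^{-1}=a^2/\Lambda$. By (S.1) and the definition of $\alpha_1$, there is $\varsigma\in(0,1]$, not depending on $A_1\ge1$, such that
$$\max\big\{(nr^{d-\gamma})^{-1/2},\ r^{-k}(nJr^d)^{-1/2},\ J^{-1/2}/r\big\}\le n^{-\varsigma}. \tag{A.3}$$
Set $\eta=\varsigma/100$. Since $|\mathcal G|\le CJ^{D/2}$, we can fix $p\ge2$ with $|\mathcal G|n^{-p\varsigma/4}=O\{1/(nJ)\}$.

For large $A_0$, (A.1)–(A.3) and Chernoff's inequalities show that the following hold with high probability:

- all pilot errors are at most $A_0a/2$;
- $\sum_in_i(q,mr)\le CnJ(mr)^d$ for all $q\in\mathcal G$ and integers $1\le m\le\Lambda^2$;
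- $\sum_in_i(q,2r)\ge cnJr^d$ for all $q\in\mathcal G$ within $r/2$ of $\mathcal M$.

Condition on curves and pilot data with these properties. All expectations and $L^p$ norms below are conditional. Note that $I_{i,j}=1$ if $\|X_{i,j}-q\|\le2r$, and $I_{i,j}=0$ if $\|X_{i,j}-q\|>2A_0a$.

*Mean of a weight.* Suppose $I_{i,j}=1$. Define $\xi_l$ as $\hat\xi_{l,g}$, with $X_i$ in place of the binned mean. By (A.1) and $\beta\ge1$,
$$\|\xi_l\|\le C2^{-l}a,\qquad E\hat\xi_{l,g}=\xi_l+O(J^{-1/2}),\qquad \sum_l\xi_l=\mathcal S_{h_\ell}X_i(T_{i,j})-q .$$
For large $A_1$, the number $x_l=\langle\omega,\xi_l\rangle/r$ satisfies $|x_l|\le m_l/6$ whenever $\|\omega\|\le1$. The Taylor polynomial of $e^{\mathrm ix_l}$ of degree $m_l$ then has error at most $2^{-m_l}$.

The subsamples are independent. Hence the mean of the $l$th factor in (2.5) differs from this Taylor polynomial by at most
$$\sum_{m}\frac{(|x_l|+CJ^{-1/2}/r)^m-|x_l|^m}{m!}\le Ce^{m_0/6}n^{-\varsigma}\le n^{-\varsigma/2}.$$
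There are $O(\log\Lambda)$ independent factors, and $m_l\ge\eta(\Lambda/2)^{1/2}$. Consequently,
$$\bar W_{i,j}:=EW_{i,j}=I_{i,j}\Big[\Psi\Big\{\frac{\mathcal S_{h_\ell}X_i(T_{i,j})-q}{r}\Big\}+O\big(e^{-c\sqrt\Lambda}\big)\Big].$$
Also $\|\mathcal S_{h_\ell}X_i(T_{i,j})-X_{i,j}\|\le Ca/\Lambda\le r$. The function $\Psi$ is positive and decays rapidly, and $e^{-c\sqrt\Lambda}$ is smaller than any power of $1/\Lambda$. The counting bounds therefore yield, for small $c_0$,
$$\sum|\bar W_{i,j}|\Big(1+\frac{\|X_{i,j}-q\|}{r}\Big)^{2k}\le CnJr^d,\qquad \sum\bar W_{i,j}\ge2c_0nJr^d, \tag{A.4}$$
where the second bound is for $q$ within $r/2$ of $\mathcal M$.

*Moments of a weight.* Apply (A.1) with $f\asymp2^{-l}/m_l$. Since $m_l\le\Lambda$,
$$\|\hat\xi_{l,g}\|_{L^p}\le Ca+C_p\{4^lm_l/(Jh)\}^{1/2}\le C_p2^la .$$
For large $A_1$, this is at most $4^lm_lr$. The $l$th factor in (2.5) thus has $L^p$ norm at most
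$$\sum_{m\le m_l}(4^lm_l)^m/m!\le4^{lm_l}e^{m_l}.$$
Because $\sum_lm_l(1+l\log4)\le16\eta\Lambda$, independence and Minkowski's inequality give
$$\|W_{i,j}\|_{L^p}\le I_{i,j}\,n^{\varsigma/4}. \tag{A.5}$$

*Fluctuations.* For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum Z_i\|_{L^p}\le C_p(\sum\|Z_i\|_{L^p}^2)^{1/2}$. Let $\mathcal M_q=\mathcal M\cap B(q,2A_0a)$. If this set is empty, all weights vanish and $q\notin\mathcal Q$.

Otherwise, let $F$ be a fixed function bounded by one on $\mathcal M_q$. Apply the inequality across curves, using (A.5) and $\sum_in_i(q,2A_0a)^2\le CnJ^2a^{d+\gamma}$. By (A.3),
$$\Big\|\sum(W_{i,j}-\bar W_{i,j})F(X_{i,j})\Big\|_{L^p}\le Cn^{\varsigma/4}(nJ^2a^{d+\gamma})^{1/2}\le nJr^d\,n^{-\varsigma/2}.$$
For $\zeta_{i,j}$ as in Case 1, apply the inequality across observations, given the weights. This gives
$$\Big\|\sum W_{i,j}\zeta_{i,j}\Big\|_{L^p}\le Cn^{\varsigma/4}(nJa^d)^{1/2}\le nJr^{d+k}\,n^{-\varsigma/2}.$$
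By Markov's inequality, each sum exceeds $n^{\varsigma/4}$ times its bound with probability at most $n^{-p\varsigma/4}$.

By Auerbach's lemma, the restriction of $\mathbb P$ to $\mathcal M_q$ has a basis of functions with supremum norm one whose coordinate functionals also have norm one. Apply the first bound to this basis. With high probability, for every $q$, the functional $F\mapsto\sum(W_{i,j}-\bar W_{i,j})F(X_{i,j})$ then has norm at most $CnJr^dn^{-\varsigma/4}$ on this space. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu'_q$ on $\mathcal M_q$ whose total variation obeys the same bound.

Taking $F=1$ and using (A.4) proves (G1). For $q\in\mathcal Q$, put
$$\nu_q=N_q^{-1}\Big(\sum\bar W_{i,j}\delta_{X_{i,j}}+\nu'_q\Big).$$
Then $\int F\,d\nu_q=N_q^{-1}\sum W_{i,j}F(X_{i,j})$ for all $F\in\mathbb P$, so $\nu_q$ has mass one. The first part of (G2) follows from (A.4), since $\|x-q\|/r\le C\Lambda$ on $\mathcal M_q$. The second follows from the bound on $\sum W_{i,j}\zeta_{i,j}$. ∎

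### Supplement B. Proof of Theorem 1(I)

We work on the event of Proposition 1, and the argument is deterministic. Every point of $\mathcal M$ is within $r/2$ of $\mathcal Q$. Every point of $\mathcal Q$ is within $C_0r$ of $\mathcal M$, because $|\nu_q|$ has mass at least one.

**Step 1: coordinates.** Fix $q\in\mathcal Q$ and any $x\in\mathcal M$ with $\|x-q\|\le C_0r$. By (B1), every $q'-q$ with $q'\in\mathcal Q\cap B(q,r^{1/2})$ is within $Cr$ of $T_x\mathcal M$. By minimality, it is also within $Cr$ of $\hat T_q$. For each unit vector $e\in T_x\mathcal M$, (G1) supplies such a $q'$ with $q'-q=r^{1/2}e/2+O(r)$. Since both subspaces have dimension $d$,
$$\angle(\hat T_q,T_x\mathcal M)\le Cr^{1/2}. \tag{B.1}$$

By the inverse function theorem, within a fixed distance of $q$, $\mathcal M$ is a graph $z=f(u)$ with $\|f\|_{C^k}\le C$, $\|f(0)\|\le Cr$, and $\|Df(0)\|\le Cr^{1/2}$. Let $P^*$ be the Taylor polynomial of $f$ of degree $k-1$ at zero. Then
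$$\|z-P^*(u)\|\le C\|y-q\|^k\qquad\text{for all }y=q+u+z\in\mathcal M. \tag{B.2}$$
This follows from Taylor's formula near $q$, and from boundedness elsewhere.

**Step 2: the local fit.** For a polynomial map $H(u)$ of degree at most $k-1$, put $|H|_r=\sup_{\|u\|\le A_2r}\|H(u)\|$. By scaling and equivalence of norms, there is $u_0$ with $\|u_0\|\le A_2r/4$ and $\|H(u_0)\|\ge c_1|H|_r$. For the same reason, for all $u$,
$$\|H(u)-H(u_0)\|\le CA_2^{-1}|H|_r\,(1+\|u-u_0\|/r)^{k-1}.$$
Choose $q'\in\mathcal Q$ within $r/2$ of $q+u_0+f(u_0)$. For large $A_2$, it lies in $B(q,A_2r)$. By (G2),
$$\Big\|\int H\,d\nu_{q'}-H(u_0)\Big\|\le CA_2^{-1}|H|_r.$$
Here $c_1$ and $C$ do not depend on $A_2$. We can thus fix $A_2$ so that
$$\max_{q'\in\mathcal Q\cap B(q,A_2r)}\Big\|\int H\,d\nu_{q'}\Big\|\ge\frac{c_1}2|H|_r. \tag{B.3}$$

For a candidate $P$ in (2.3), let $H=\mathcal EP-P^*$. Its coefficients are at most $Cr^{1-k}|H|_r$. Using $\mathcal Ez=z$, (G2), and (B.2), we obtain
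$$\mathbb A_{q'}\{z-P(u)\}=-\int H\,d\nu_{q'}+O(r^k+r|H|_r) \tag{B.4}$$
for every $q'$ in (2.3). That sum has a bounded number of terms, so its value at $P=\mathcal E^{-1}P^*$ is $O(r^{2k})$. Every residual of the minimizer is therefore $O(r^k)$. Now (B.3) and (B.4) give
$$|\mathcal E\check P_q-P^*|_r\le Cr^k. \tag{B.5}$$
In particular, the coefficients of $\check P_q$ are bounded.

**Step 3: the error moments.** Suppose $k\ge3$. By (G2), $\|\tilde\mu-\mu^*\|\le Cr$. Hence $\mu^*$ is feasible in (2.4), and every feasible $\mu$ has $\delta:=\|\mu-\mu^*\|\le2r^{1/2}$. Write
$$\mathcal E\mathcal E_\mu^{-1}=I+\Delta,\qquad \Delta=\Delta_2+\dots+\Delta_{k-1},$$
where $\Delta_m$ is a homogeneous differential operator of order $m$ with constant coefficients.

The number $\Delta_m[v]=\Delta_m\langle v,\cdot\rangle^m$ is a homogeneous polynomial in $v$ that determines $\Delta_m$. Put $\|\Delta_m\|=\max_{\|v\|=1}|\Delta_m[v]|$. Since $\Delta=(\mathcal E-\mathcal E_\mu)\mathcal E_\mu^{-1}$ and $\mathcal E_\mu^{\pm1}$ are bounded, $\sum_m\|\Delta_m\|\asymp\delta$.

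Let $F=\langle v,z-P_{q,\mu}(u)\rangle$ and $G=G_{q,\mu,v,m}$. The coefficients of $P_{q,\mu}-\mathcal E\check P_q$ are $O(\delta)$. By (B.2) and (B.5), for $y\in\mathcal M$,
$$|F(y)|\le C(\delta+r^k)(1+\|y-q\|/r)^k,\qquad |F(y)|\le C,\qquad |G(y)-F(y)^m|\le C\|y-q\|^k .$$
As $m\ge2$, (G2) yields $|\int G\,d\nu_q|\le C(\delta^2+r^k)$.

Both $P_{q,\mu}(0)$ and $DP_{q,\mu}(0)$ are $O(r^{1/2})$. In powers of $y-q$, we can therefore write
$$G=\langle v,y-q\rangle^m+G_1+G_2,$$
where $G_1$ has bounded coefficients and only terms of degree greater than $m$, and $G_2$ has coefficients of order $r^{1/2}$. By (G2), $\int\Delta G\,d\nu_q=\Delta G(q)+O(\delta r)$. Combining these facts,
$$\mathbb A_q(\mathcal E_\mu^{-1}G)=\int(G+\Delta G)\,d\nu_q+O(r^k)=\Delta_m[v]+O\Big(\sum_{m'>m}\|\Delta_{m'}\|+\delta r^{1/2}+r^k\Big). \tag{B.6}$$
Taking $\mu=\mu^*$ shows that $R(\hat\mu)\le R(\mu^*)\le Cr^k$.

Now take $\mu=\hat\mu$ and any unit vector $e\in\mathbb R^D$. At a maximizer $x$ of $\langle e,\cdot\rangle$ on $\mathcal M$, the vector $e$ is normal to $\mathcal M$. By (G1) and (B.1), there are $q\in\mathcal Q$ and a unit vector $v\in\hat T_q^\perp$ with $\|v-e\|\le Cr^{1/2}$. Thus (B.6) implies
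$$\|\Delta_m\|\le C\Big(\sum_{m'>m}\|\Delta_{m'}\|+\delta r^{1/2}+r^k\Big),\qquad 2\le m\le k-1.$$
Downward induction on $m$ gives $\delta\le C(\delta r^{1/2}+r^k)$. Hence $\|\hat\mu-\mu^*\|\le Cr^k$.

**Step 4: conclusion.** By (B.5) and Step 3, $\|P_{q,\hat\mu}(u)-f(u)\|\le Cr^k$ for $\|u\|\le A_2r$. By (G1), the corresponding pieces of the graphs of $f$ cover $\mathcal M$. Therefore $d_H(\check{\mathcal M},\mathcal M)\le Cr^k$, and
$$d_H(\hat{\mathcal M},\mathcal M)\le2d_H(\check{\mathcal M},\mathcal M)+r^k\le Cr^k .$$
The bound on $d_T$ follows from (D.1) below. Both losses are bounded, and the exceptional probability is $O\{1/(nJ)\}=O(\rho^k)$. This proves the bounds in expectation. ∎

### Supplement C. Proof of Theorem 1(II)

**A family of models.** Take $N(0,I_D)$ errors. Let $\mathcal M_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ be a smooth closed convex hypersurface containing the flat cube $[-9,9]^d\times\{0\}$, which we identify with $[-9,9]^d$. Let $f$ be smooth and supported in $[-1,1]^d$, with $\|f\|_{C^k}\le C$ and $\|f\|_{C^1}=o(1)$. Form $\mathcal M_f$ by replacing the flat cube with the graph of $f$. A curve is of one of two types, each with probability $1/2$.

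- A *background* curve is a unit-speed geodesic of $\mathcal M_0$, with initial point uniform on $\mathcal M_0\setminus[-3,3]^d$ and uniform initial direction. It never meets $[-1,1]^d$.
- A *foreground* curve is $X=(U,f(U))$, where $U(t)=V+\{\gamma t+w(t)\}e_1$. Here $V$ is uniform on $[-7,7]^d$. The smooth perturbation $w$ is independent of $V$, and its derivatives of orders $0,\dots,\beta$ are bounded by $1/2$.

The geodesic flow preserves the Liouville measure. The background density at each time is therefore bounded, and is a positive constant outside $[-4,4]^d$. The density of $U(t)$ is at most $14^{-d}$, with equality on $[-5,5]^d$. Thus (B3) holds.

Background curves have unit speed and bounded acceleration, and $U_1'\ge1/2$ when $\gamma=1$. This gives (B4). Condition (B2) follows from the chain rule, since $\beta\le k$, and (B1) follows from the bounds on $f$. All four conditions hold once $L$ exceeds a constant depending only on $(d,D,k,\beta)$.

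In each construction below, distinct hypotheses have Hausdorff distance at least $cs^k$. They also share a point at which their tangent projectors differ by at least $cs^{k-1}$. An estimator with less than half of either error identifies the hypothesis. It thus suffices to show, for $s\asymp\rho_2,\rho_3,\rho_1$ in turn, that a uniformly chosen hypothesis cannot be identified with probability close to one.

**The term $\rho_2$.** Let $w=0$. Choose a smooth $\phi$ supported in $(-1/2,1/2)^d$, with $\phi(0)=0$ and $\partial_1\phi(0)=1$. For the points $u_m$ of $s\mathbb Z^d\cap[-1/2,1/2]^d$, put $\phi_m(u)=s^k\phi\{(u-u_m)/s\}$. The hypotheses are $f=\sum_m\sigma_m\phi_m$, with signs $\sigma_m=\pm1$.

Reveal the types, the background curves, and all $U_i$. The signs are then observed in independent Gaussian shift experiments. The largest probability of identifying all of them is
$$\prod_m\Phi(\Theta_m),\qquad \Theta_m^2=\sum_{i,j}\phi_m\{U_i(T_{i,j})\}^2, \tag{C.1}$$
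where $\Phi$ is the standard normal distribution function and the sum covers all foreground observations.

Take $s=c_2\rho_2$. Then $E\Theta_m^2\le CnJs^{2k+d}=Cc_2^{2k+d}\Lambda$. With probability at least $1/2$, at least half of the indices have $\Theta_m^2\le4Cc_2^{2k+d}\Lambda$. There are at least $n^{d/(2k+d)}$ indices, and $1-\Phi(x)\ge ce^{-x^2}$ for $x\ge0$. For small $c_2$, (C.1) therefore tends to zero on this event.

**The term $\rho_3$.** Suppose $d>\gamma$, and use the same hypotheses with $s=\rho_3/4$. Consider the indices $m$ for which the first $\gamma$ coordinates of $u_m$ vanish. Their number is of order $n/\Lambda$.

A curve meets the support of $\phi_m$ only if it is a foreground curve and the last $d-\gamma$ coordinates of $V$ fall in a certain cube of side $s$. These events are disjoint, and each has probability at most $\Lambda/(4n)$. The number of cubes missed by all curves thus has mean at least $cn^{1/2}/\Lambda$. Its variance is at most its mean, because the indicators are negatively correlated.

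With probability tending to one, some $\Theta_m$ is therefore zero, and (C.1) is at most $1/2$. The sign of an unvisited bump would remain unknown even if the curves were observed continuously without error.

**The term $\rho_1$.** Let $h=(\Lambda/J)^{1/(2\beta+1)}$, $a=h^\beta$, and $s=c_3a/\Lambda=c_3\rho_1$. Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one near zero. The two hypotheses are
$$f_\pm(u)=\pm s^k\chi(u_1)\cdots\chi(u_d)\sin(u_1/s).$$

Choose a smooth $\varphi\ge0$, supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}\varphi(\cdot-l)=1$. Put
$$w(t)=\sum_{l=0}^{\lceil1/h\rceil}\xi_l\,\varphi(t/h-l).$$
The $\xi_l$ are independent $N(0,c_5^2a^2/\Lambda)$ variables, conditioned on $\max_l|\xi_l|\le c_4a$. For small $c_4$, $w$ satisfies the required derivative bounds. For small $c_5$, the conditioning changes the law of one curve's data by at most $n^{-2}$ in total variation. We may therefore drop it. We now show that the two laws of one foreground curve's data are within $O(n^{-2})$ in total variation.

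Reveal $V$, and condition on all response coordinates except the $(d+1)$th. The joint law of these variables is the same under both hypotheses. Given them, $\xi$ is Gaussian with covariance
$$\Sigma=(c_5^{-2}a^{-2}\Lambda I+B^TB)^{-1},\qquad B_{jl}=\varphi(T_{i,j}/h-l).$$
The row sums of $B$ equal one, and its column sums are at most $CJh=C\Lambda/a^2$. Hence $\|B^TB\|\le C\Lambda/a^2$, and
$$\Sigma\succeq c\,(a^2/\Lambda)\,I. \tag{C.2}$$

The remaining responses form the vector $\pm G+N(0,I)$, where $G_j=f_+\{U(T_{i,j})\}$. Let $p_\pm$ be their conditional densities with respect to $N(0,I)$. If $G'$ is a conditionally independent copy of $G$, a Gaussian integration gives
$$\int(p_+-p_-)^2\,dN(0,I)=4E\sinh\langle G,G'\rangle=4\sum_{m\text{ odd}}\frac1{m!}\sum_{j_1,\dots,j_m}\{E(G_{j_1}\cdots G_{j_m})\}^2, \tag{C.3}$$
where the expectations are conditional. Since $2kb\ge4/3$, we have $\|G\|^2\le CJs^{2k}\le CJ^{-1/3}$. The terms with $m>m_0$ thus contribute $O(n^{-4})$, for a constant $m_0$ depending only on $\alpha$.

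Fix an odd $m\le m_0$, and write each $G_{j_g}$ as a Fourier integral in $U_1(T_{i,j_g})$, with frequency $\omega_g$. The Fourier transform of $\chi(x)\sin(x/s)$ has bounded $L^1$ norm. Its mass outside the set $\{\omega:||\omega|-1/s|\le1/(2m_0s)\}$ is smaller than any power of $s$.

If all $m$ frequencies lie in this set, then $|\sum_g\omega_g|\ge1/(2s)$, *because $m$ is odd*. The coefficient of $\xi_l$ in $\sum_g\omega_gU_1(T_{i,j_g})$ is $\theta_l=\sum_g\omega_gB_{j_gl}$. At most $2m_0$ of these coefficients are nonzero, and they sum to $\sum_g\omega_g$. Therefore $\|\theta\|^2\ge1/(8m_0s^2)$, and (C.2) gives
$$|Ee^{\mathrm i\langle\theta,\xi\rangle}|=e^{-\theta^T\Sigma\theta/2}\le\exp\{-c\Lambda/(m_0c_3^2)\}.$$

For small $c_3$, it follows that $|E(G_{j_1}\cdots G_{j_m})|\le n^{-2}J^{-m_0}$, uniformly in the indices and the conditioning variables. Thus (C.3) is $O(n^{-4})$, and the total variation distance for one curve is $O(n^{-2})$. For the whole sample it is $O(n^{-1})$. No test identifies the hypothesis with probability above $1/2+o(1)$. ∎

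### Supplement D. Proof of Theorem 2

Work on the event of Proposition 1, so that $d_H(\hat{\mathcal M},\mathcal M)\le\varepsilon:=C\rho^k$.

We use two standard facts. First, a closed submanifold has reach at least $\tau$ if the distance from $y-x$ to the tangent space at $x$ is at most $\|y-x\|^2/(2\tau)$ for all its points $x,y$ (Federer (1959, Theorem 4.18)). By (B1), both manifolds thus have reach at least $1/(2L)$. Second, within the reach, the nearest-point projection onto a $C^2$ submanifold is $C^1$. Its differential at $x$ is $(I-S)^{-1}\hat\Pi(x)$, where $S$ is the shape operator for the normal vector $x-\hat\pi(x)$ (Leobacher and Steinicke (2021)). For $x\in\mathcal M$, we have $\|S\|\le C\varepsilon$.

*Tangent spaces.* Fix $x\in\mathcal M$ and a unit vector $e\in T_x\mathcal M$. There is $y\in\mathcal M$ with $y-x=\varepsilon^{1/2}e+O(\varepsilon)$. Then $\hat\pi(y)-\hat\pi(x)=\varepsilon^{1/2}e+O(\varepsilon)$, and this vector is within $C\varepsilon$ of the tangent space of $\hat{\mathcal M}$ at $\hat\pi(x)$. The angle between the two tangent spaces is therefore $O(\varepsilon^{1/2})$.

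It follows that, within a fixed distance of $x$, $\hat{\mathcal M}$ is the graph over $x+T_x\mathcal M$ of a map $\hat f$ with $\|\hat f\|_{C^k}\le C$ and $\|\hat f-f_x\|_\infty\le C\varepsilon$. The Taylor polynomial of $\hat f-f_x$ of degree $k-1$ at zero is then $O(\varepsilon)$ on the ball of radius $\varepsilon^{1/k}$. Its linear coefficient is consequently $O(\varepsilon^{1-1/k})$. Since $\|\hat\pi(x)-x\|\le\varepsilon$,
$$\vartheta:=d_T(\hat\Pi,\mathcal M)\le C\varepsilon^{1-1/k}\le C\rho^{k-1}. \tag{D.1}$$

*Part (I).* The differential of $\hat\pi$ changes the lengths of vectors in $T_x\mathcal M$ by a factor $1+O(\varepsilon+\vartheta^2)=1+O(\varepsilon)$. In particular, $\hat\pi$ is a local diffeomorphism on $\mathcal M$.

Suppose $\hat\pi(x)=\hat\pi(y)$ with $x\ne y$. Then $x-y$ is normal to $\hat{\mathcal M}$ at that point. It is also a chord of $\mathcal M$ of length at most $2\varepsilon$, and so makes an angle $O(\varepsilon+\vartheta)$ with the tangent space of $\hat{\mathcal M}$. This is impossible, so $\hat\pi$ is injective.

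The image of $\hat\pi$ is open, closed, and $2\varepsilon$-dense in $\hat{\mathcal M}$. Distinct components of $\hat{\mathcal M}$ are a fixed distance apart, so $\hat\pi$ is onto. The bound on geodesic distances now follows from the bound on the differential.

*Part (II).* Let $V$ and $\hat V$ be parallel fields of norm at most one along $\Gamma$ and $\hat\pi\circ\Gamma$. Their derivatives are normal to the respective manifolds and have norms at most $C\|\Gamma'\|$. Hence $|\langle V,\hat V\rangle'|\le C\vartheta\|\Gamma'\|$. With $x=\Gamma(0)$ and $y=\Gamma(t)$, integration gives
$$\|\hat{\mathcal P}_t^T\mathcal P_t-\hat\Pi(x)\Pi_x\|\le C\vartheta|\Gamma| .$$
Multiplying on the left by $\hat{\mathcal P}_t$ gives $\|\hat\Pi(y)\mathcal P_t-\hat{\mathcal P}_t\Pi_x\|\le C\vartheta|\Gamma|$. These two matrices are within $\vartheta$ of $\mathcal P_t$ and $\hat{\mathcal P}_t$, respectively, which proves the first bound. The second follows by integration, because $\|(\hat\pi\circ\Gamma)'-\Gamma'\|\le C(\vartheta+\varepsilon)\|\Gamma'\|$.

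*Part (III).* Each curve stays in one component of $\mathcal M$, and all pilot errors are $o(1)$. The map $\hat\pi$ matches the components of the two manifolds and moves points by at most $\varepsilon$. Since distinct components are a fixed distance apart, every assignment is correct. ∎
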